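\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\G}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}

\title{Local Acyclicity: How Much of the DAG Constraint\\ Does the Structural Loss Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The acyclicity constraint in the structural loss of \emph{Structural Agnostic Modeling} (SAM) is relaxed in this paper: only the balls of radius $r$ of the candidate graph must be acyclic. The models considered have $d$ variables, bounded degree, bounded mutual informations and a constant faithfulness margin, and all results concern global minimizers in the large sample limit. If the model has bounded depth or is a stable linear Gaussian model, a radius of order $\log d$ identifies the Markov equivalence class exactly, for any fixed sparsity weight below the margin. This order is optimal. In a two-layer Gaussian model of the same class, every minimizer has $\Omega(d)$ wrong adjacencies when $r\le\frac13\log d$, whatever the sparsity weight. On this class, the weight that the trace-exponential acyclicity penalty needs on binary adjacency matrices is superpolynomial and at most quasi-polynomial in $d$. Without the depth or stability assumption, the worst-case number of wrongly recovered nodes is $\Theta(\frac dr\log\frac dr)$ for $\log d\le r\le cd$ and a small constant $c$.
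\end{abstract}

\section{Introduction}

Score-based causal discovery consists of $d$ regression problems, one per variable, tied together by the requirement that the selected edges form a directed acyclic graph (DAG). The \emph{structural loss} of SAM \citep{sam} isolates the role of this requirement. For a faithful model and a small sparsity weight, minimizing it over all directed graphs yields the moral graph, whereas minimizing it over DAGs yields the Markov equivalence class, or CPDAG \citep[Theorem~1]{sam}. The explanation offered there is local: a variable that may not use its children has no use for its spouses. The constraint, however, is global. How far does the theorem survive when the constraint is made local too?

The answer is given up to constant factors, for bounded-degree models with bounded mutual informations and a constant faithfulness margin. When the model has bounded depth or is stable and linear Gaussian, acyclicity within distance $O(\log d)$ of each node is enough for \emph{exact} identification (Theorem~\ref{thm:upper}). Below a smaller multiple of $\log d$, a linear number of adjacencies can be wrong, and no choice of the sparsity weight helps (Theorem~\ref{thm:lower}). The worst-case error thus drops from linear to zero over a constant factor in the radius. Without the depth or stability assumption it decays gradually, at a rate that is also determined (Theorem~\ref{thm:general}).

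Earlier identification results for penalized likelihoods of this type search among DAGs \citep{chickering,vdg,raskutti,brouillard}. Weaker constraints have been used together with interventional data \citep{ke,lippe}, or with a likelihood corrected by a log-determinant \citep{golem}. Closest to the present question, \citet{tmpi} truncate trace constraints of the kind introduced by \citet{notears}. Their guarantees assume that the \emph{candidate} graph has no long simple path, or that a power of its weighted adjacency matrix is small. \citet{sdcd} show that such constraints nearly vanish on a long cycle with small weights. These results describe the constraint function and leave open whether the cyclic graphs that it misses can be optimal for a causal model. Here the assumptions bear on the true model only, and the conclusions bear on the minimizers.

Section~\ref{sec:settings} gives the setting. Section~\ref{sec:results} states and discusses the results, which are proved in the appendices.

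\section{Problem settings}\label{sec:settings}

Let $X=(X_1,\ldots,X_d)$ have a density $p$ with respect to a product of Lebesgue or counting measures. All marginal entropies are assumed finite, and $h_p(j\mid S)$ denotes the entropy of $X_j$ given $X_S$. Logarithms are natural. The true DAG is noted $\G$. A \emph{candidate} $\cH$ is any directed graph on $\{1,\ldots,d\}$ without self-loops; its degrees are not restricted. Its number of edges is $|\cH|$, and $\cH[U]$ is the subgraph induced on $U$. Cycles in directed graphs are directed, while distances and neighbors refer to the skeleton. The least number of nodes meeting all cycles of $\cH$ is noted $\tau(\cH)$.

\subsection{Structural loss on cyclic graphs}

Let $\Pa(j;\cH)$ be the set of parents of $j$, and $\overline{\Pa}(j;\cH)$ the set of the remaining nodes other than $j$. For a sparsity weight $\lambda>0$, the large sample structural loss is
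\begin{equation}\label{eq:loss}
\cL(\cH)=\sum_{j=1}^d I\big(X_j;X_{\overline{\Pa}(j;\cH)}\mid X_{\Pa(j;\cH)}\big)+\lambda|\cH|.
\end{equation}
Up to a term independent of $\cH$, it equals $\Phi_p(\cH)+\lambda|\cH|$, where
\[
\Phi_p(\cH)=\sum_j h_p\big(j\mid \Pa(j;\cH)\big).
\]
On a DAG, $\Phi_p$ is at least the joint entropy, with equality when $p$ factorizes along the DAG. On a cyclic graph it can be smaller. All results are stated for $\cL$.\footnote{The empirical loss $\cL^n_S$ of \citet{sam} converges to $\cL$ on each of the finitely many candidates, by the law of large numbers. With probability tending to one, its minimizers over any family are therefore minimizers of $\cL$ over that family.}

\subsection{Local acyclicity}

For an integer $r\ge1$, a candidate is \emph{$r$-locally acyclic} if each of its balls of radius $r$ induces a DAG. Such a graph has no cycle of length at most $2r+1$, and its induced subgraphs are $r$-locally acyclic as well.

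This is the strongest constraint that can be checked at radius $r$ without excluding a DAG. Suppose indeed that each node runs some test on the labelled subgraph induced by its ball, and that every DAG passes all tests. In an $r$-locally acyclic graph, node $j$ sees exactly what it sees in the DAG obtained by deleting all edges not contained in its ball, so its test is passed.

\subsection{Assumptions and error measure}

A triple $a-b-c$ is \emph{unshielded} if its middle $b$ is adjacent to $a$ and $c$ while $a$ and $c$ are not adjacent. It is a \emph{collider} if $a\to b\leftarrow c$. The following assumptions are used, with constants that do not depend on $d$.

\begin{itemize}
\item[(A1)] \emph{Sparsity.} The density $p$ factorizes along $\G$, and every node has at most $\Delta$ neighbors in $\G$, where $\Delta\ge2$.
\item[(A2)] \emph{Bounded information.} $I(X_j;X_{-j})\le M$ for all $j$, where $X_{-j}$ denotes the other variables.
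\item[(A3)] \emph{Faithfulness margin.} For $S$ containing neither $a$ nor $c$, one has $I(X_a;X_c\mid X_S)\ge\gamma$ in each of three cases: $a$ and $c$ are adjacent in $\G$; $a-b-c$ is an unshielded collider of $\G$ and $b\in S$; $a-b-c$ is an unshielded non-collider of $\G$ and $b\notin S$.
\item[(A4)] \emph{Short range.} At least one of the following holds.
\begin{itemize}
\item[(a)] \emph{Bounded depth.} Directed paths of $\G$ have at most $\ell$ edges. The mechanisms are arbitrary.
\item[(b)] \emph{Stable linear Gaussian model.} $X=BX+E$, where $B_{ji}\ne0$ only if $i\to j$ in $\G$, the $E_j$ are independent centered Gaussians with variances in $[1/\kappa,\kappa]$, and $\|(\mathrm{Id}-|B|)^{-1}\|\le\kappa$. Here $|B|$ is the entrywise absolute value and $\|\cdot\|$ is the spectral norm. The depth is arbitrary.
\end{itemize}
\end{itemize}
Assumption (A3) is the restricted strong faithfulness of \citet{uhler}, expressed with mutual information. It quantifies the adjacency and orientation faithfulness of \citet{ramsey}. Full faithfulness is not needed for the positive results, and it holds in the counterexamples.

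Let $\cH$ have no cycle of length at most 3. A pair of nodes is \emph{wrong} if it is adjacent in exactly one of $\G$ and $\cH$. A triple is \emph{wrong} if it is unshielded in both graphs and a collider in exactly one. The set $F(\cH)$ of \emph{faulty nodes} consists of the endpoints of wrong pairs and the middles of wrong triples. It is empty if and only if $\cH$ is a DAG Markov equivalent to $\G$ (Lemma~\ref{lem:nofault}), and in that case $\cL(\cH)=\cL(\G)$.

\section{Identification under local acyclicity}\label{sec:results}

\subsection{Exact identification}

The first result removes the global constraint from the identification theorem of SAM.

\begin{thm}[CPDAG identification from local acyclicity]\label{thm:upper}
Assume (A1)--(A4), $0<\lambda<\gamma$ and $d\ge16$. There are $c,C>0$, depending only on $\lambda$ and on the constants of the assumptions, such that
\[
\cL(\cH)\ge\cL(\G)+c\,|F(\cH)|
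\]
for every candidate $\cH$ in either of the following families:
\begin{itemize}
\item[i)] the $r$-locally acyclic graphs, where $r\ge C\log d$;
\item[ii)] the graphs without cycles of length at most $k$, where $k\ge C\log d\,\log\log d$.
\end{itemize}
In both families, the minimizers of $\cL$ are exactly the DAGs Markov equivalent to $\G$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The theorem does not follow by simply breaking the cycles of $\cH$. The bound on the cost of doing so is of order $d\log d/r$, which swamps the price of a few faulty nodes. Instead, $\cL(\cH)-\cL(\G)$ is shown to depend only on the law of the variables near $F(\cH)$. The model is then replaced by one on $O(|F(\cH)|)$ variables, and the cycles are broken there, at a cost that is a small fraction of $|F(\cH)|$.

\subsection{A matching lower bound}\label{sec:lower}

\begin{thm}[Failure below a logarithmic radius]\label{thm:lower}
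There are absolute constants $c,M,\gamma,\kappa>0$ such that, for every large $d$, some faithful linear Gaussian model on $d$ variables satisfies (A1)--(A3), (A4a) and (A4b), with $\Delta=3$ and $\ell=1$, and has the following property. Let $\lambda>0$ and $1\le r\le\frac13\log d$. Let $\cH$ minimize $\cL$ over the $r$-locally acyclic graphs, or over any larger family. Then:
\begin{itemize}
\item[i)] at least $cd$ edge insertions or deletions are needed to turn $\cH$ into an orientation of the skeleton of $\G$;
\item[ii)] if $\lambda<\gamma$, then also $\tau(\cH)\ge cd$.
\end{itemize}
\end{thm}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

For a graph without 2-cycles, i) says that at least $cd$ pairs are wrong. The larger families include the graphs without cycles of length at most $k$, for $k\le\frac23\log d$.

The core of the model is as follows. Let $\Gamma$ be an undirected bipartite cubic graph with $m$ edges, $2m/3$ vertices and logarithmic girth. Each edge $e$ carries a cause, and each vertex $v$ carries a noisy total:
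\begin{equation}\label{eq:core}
Z_e=E_e,\qquad Y_v=\sum_{e\ni v}Z_e+\eta E_v,\qquad \eta=\tfrac1{100},
\end{equation}
with independent standard Gaussian noises. Let $uv$ be an edge with $u$ on the left side, and let $w_1,w_2$ be the other two neighbors of $u$. Then
\begin{equation}\label{eq:predict}
Y_u-Y_{w_1}-Y_{w_2}+\sum_{i=1}^2\ \sum_{u'\sim w_i,\ u'\ne u}Z_{u'w_i}
\;=\;Z_{uv}+\eta\,(E_u-E_{w_1}-E_{w_2}).
\end{equation}
Define $\cH^*$ by giving $Z_{uv}$ the seven variables on the left-hand side as parents, and giving the $Y_v$ no parents. The true graph predicts $2m/3$ variables to precision $O(\eta)$, whereas $\cH^*$ predicts $m$ of them. Yet a directed path in $\cH^*$ follows a non-backtracking walk in $\Gamma$, so it cannot close before going around a cycle of $\Gamma$.

Without noise, the amount of information that a cyclic system of predictions can sustain is known in network coding as the guessing number of the graph. \citet{gadouleau} make it large without short cycles by taking strong products, whose degrees grow with the girth. The construction above rests instead on the classical fact that the flows of a graph are fixed by its non-backtracking operator \citep{hashimoto,bass}.

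\subsection{Long-range dependencies}

Without (A4), a radius much larger than $\log d$ still leaves only $o(d)$ faulty nodes, but exact identification can require a radius linear in $d$.

\begin{thm}[Worst-case error without the short range assumption]\label{thm:general}\
\begin{itemize}
\item[i)] Assume (A1)--(A3), $0<\lambda<\gamma$ and $1\le r\le d$. Every minimizer of $\cL$ over the $r$-locally acyclic graphs has at most $C\frac dr\log\frac{2d}r$ faulty nodes, where $C$ depends only on $\Delta,M,\gamma,\lambda$.
\item[ii)] There are absolute constants $c,M,\gamma>0$ such that, whenever $\log d\le r\le cd$, some faithful discrete model on $d$ variables satisfies (A1)--(A3) with $\Delta=3$, and for all $0<\lambda<\gamma$ every such minimizer has at least $c\frac dr\log\frac{2d}r$ faulty nodes.
\end{itemize}
\end{thm}
\begin{proof}
See Appendix~\ref{app:general}.
\end{proof}

\subsection{Acyclicity penalty}

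In practice, acyclicity is usually encouraged by a penalty. That of \citet{notears}, applied to the binary adjacency matrix $A$ of $\cH$ (the structural gates of SAM), reads
\[
\Psi(\cH)=\sum_{t\ge1}\frac{\mathrm{tr}\,A^t}{t!}.
\]
It charges about $1/(d-1)!$ to a cycle through all nodes, so a factorial weight is needed to make every cycle costly. Identification needs far less, though more than any polynomial.

\begin{cor}[Weight of the acyclicity penalty]\label{cor:penalty}
Let $\cL+\mu\Psi$ be minimized over all candidates.
\begin{itemize}
\item[i)] Under the assumptions of Theorem~\ref{thm:upper}, there is $C'$, depending on the same constants, such that for $\mu\ge d^{\,C'(\log\log d)^2}$ the minimizers are exactly the DAGs Markov equivalent to $\G$.
\item[ii)] In the model of Theorem~\ref{thm:lower}, for large $d$, any $\lambda>0$ and $0\le\mu\le d^{\,(\log\log d)/2}$, every minimizer satisfies conclusions i) and ii) of that theorem.
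\end{itemize}
\end{cor}
\begin{proof}
See Appendix~\ref{app:penalty}.
\end{proof}

\subsection{Discussion}

On any class given by (A1)--(A4) whose constants admit the model of Theorem~\ref{thm:lower}, and for fixed $\lambda<\gamma$, the radius of acyclicity that the structural loss needs is $\Theta(\log d)$. The local explanation of the SAM theorem is thus valid at this scale and at no smaller one. The obstruction does not come from long causal chains, since the true graph in Theorem~\ref{thm:lower} has no directed path with two edges.

Some limitations should be noted. When only the length of cycles is constrained, the bounds differ by a factor $\log\log d$, inherited from the theorem of \citet{seymour}. The same factor separates the exponents in Corollary~\ref{cor:penalty}, and this gap is not closed here. The constants have not been optimized and are far from practical values. Finally, the results concern global minimizers of the structural loss. They do not cover the parametric loss, the sample size or the training dynamics.

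\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

In Sections~\ref{app:faults}--\ref{app:main}, $\cH$ is a candidate without cycles of length at most 3, $F=F(\cH)$, and $V$ is the set of nodes at distance at most 2 from $F$ in $\G$. By (A1), $|V|\le(1+\Delta^2)|F|$.

\subsection{Faulty nodes}\label{app:faults}

\begin{lem}\label{lem:nofault}
$F=\emptyset$ if and only if $\cH$ is a DAG Markov equivalent to $\G$. In that case $\cL(\cH)=\cL(\G)$.
\end{lem}
\begin{proof}
Two DAGs are Markov equivalent exactly when they have the same skeleton and unshielded colliders \citep{verma}. They then have the same number of edges, and $p$ factorizes along both, so their losses agree. It remains to show that $F=\emptyset$ makes $\cH$ acyclic. A shortest cycle of $\cH$ would be chordless and of length at least 4. Its last node in a topological order of $\G$ would form, with its two neighbors on the cycle, an unshielded collider of $\G$. This triple would be wrong.
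\end{proof}

The next lemma uses the characteristic imsets of \citet{imsets}, here for graphs that may be cyclic.

\begin{lem}\label{lem:local}
Let $U\supseteq V$, and let $q$ be any law of $X_U$ with finite marginal entropies. Then
\[
\Phi_q(\cH[U])-\Phi_q(\G[U])=\Phi_q(\cH[V])-\Phi_q(\G[V]).
\]
\end{lem}
\begin{proof}
Call $j\in S$ a \emph{head} of $S$ in $\cH$ if $S\setminus\{j\}\subseteq\Pa(j;\cH)$, and let $c_\cH(S)$ be the number of heads. It is 0 or 1, as there is no 2-cycle. By M\"obius inversion, there are numbers $\alpha(S)$ such that the entropy of $X_W$ under $q$ is $\sum_{\emptyset\ne S\subseteq W}\alpha(S)$ for all $W\subseteq U$. Then $h_q(j\mid P)$ is the sum of $\alpha(S)$ over the sets with $j\in S\subseteq P\cup\{j\}$. Hence
\[
\Phi_q(\cH[W])=\sum_{\emptyset\ne S\subseteq W}c_\cH(S)\,\alpha(S),
\]
and likewise for $\G$. It suffices to show that $c_\cH(S)\ne c_\G(S)$ implies $S\subseteq V$.

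Suppose first that $S\cap F=\emptyset$. Then $\cH[S]$ and $\G[S]$ have the same skeleton and unshielded colliders. Let $j$ be a head of $S$ in $\G$, and let $Q\ni j$ be the set of nodes of $S$ adjacent to all other nodes of $S$. The tournament $\cH[Q]$ has no 3-cycle, so it has a sink $j'$. Any $a\in S\setminus Q$ has a non-neighbor $c\in S\setminus\{a,j\}$. The triple $a\to j\leftarrow c$ is an unshielded collider of $\G$, hence of $\cH$. If $j'\ne j$, then $a\to j\to j'$ in $\cH$ and $a$ is adjacent to $j'$, which forces $a\to j'$. So $j'$ is a head of $S$ in $\cH$. The argument is symmetric in the two graphs, and $c_\cH(S)=c_\G(S)$.

Now let $c_\cH(S)\ne c_\G(S)$. Then $S$ contains some $f\in F$ and has a head $j$ in one of the graphs. If that graph is $\G$, or if $j\notin F$, all other nodes of $S$ are neighbors of $j$ in $\G$, so $S$ lies within distance 2 of $f$. Otherwise $j\in F$, and every other node of $S$ is a neighbor of $j$ in $\G$ or forms a wrong pair with $j$. In both cases $S\subseteq V$.
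\end{proof}

\subsection{Localizing the model}

An \emph{$(\varepsilon,M')$-localization} of $V$ is a set $U\supseteq V$ together with a law $q$ of $X_U$, with finite marginal entropies, such that
\begin{itemize}
\item $q$ factorizes along $\G[U]$;
\item $I_q(X_j;X_{U\setminus\{j\}})\le M'$ for all $j\in U$;
\item $|h_q(j\mid S)-h_p(j\mid S)|\le\varepsilon$ for all $j\in V$ and $S\subseteq U\setminus\{j\}$.
\end{itemize}
Under (A1) and (A2), the set of all nodes with $q=p$ is a $(0,M)$-localization, called \emph{trivial}.

\begin{lem}\label{lem:localize}
Assume (A1), (A2) and (A4). There is $M'$, and for each $\varepsilon>0$ there is $C_\varepsilon$, such that $V$ has an $(\varepsilon,M')$-localization with $|U|\le C_\varepsilon|V|$. Both numbers are independent of $d$ and $V$, and depend on the model only through the constants of the assumptions.
\end{lem}
\begin{proof}
Under (A4a), let $U$ consist of $V$ and its ancestors, and let $q$ be the marginal of $p$. Then $M'=M$ and $C_\varepsilon=(\Delta+1)^\ell$ are suitable.

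Under (A4b), let $U$ be the set of nodes within distance $R$ of $V$ in $\G$, with $R\ge1$ chosen below, so that $|U|\le(\Delta+1)^R|V|$. Let $B'$ agree with $B$ on $U\times U$ and vanish elsewhere. Let $p'$ be the law of the solution of $X=B'X+E$, and $q$ its marginal on $U$. Then $q$ factorizes along $\G[U]$.

The precision matrix of $p$ is $K=(\mathrm{Id}-B)^\top\Omega^{-1}(\mathrm{Id}-B)$, where $\Omega$ is the diagonal noise covariance. The precision matrix $K'$ of $p'$ is given by the same formula with $B'$. The matrices $\mathrm{Id}-B$, $\mathrm{Id}-B'$ and their inverses are dominated entrywise, in absolute value, by $\sum_{t\ge0}|B|^t$. Their norms are therefore at most $\kappa$, and the spectra of $K$ and $K'$ lie in $[\kappa^{-3},\kappa^3]$. So do all variances and conditional variances. In particular,
\begin{equation}\label{eq:Mkappa}
I(X_j;X_{-j})\le3\log\kappa\quad\text{under both $p$ and $p'$,}
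\end{equation}
and $M'=3\log\kappa$ is suitable.

The last property is an instance of the decay of inverses of sparse matrices \citep{demko}. Put $\Lambda=\mathrm{Id}-\kappa^{-3}K$, $\Lambda'=\mathrm{Id}-\kappa^{-3}K'$ and $\theta=1-\kappa^{-6}$. All principal submatrices of $\Lambda$ and $\Lambda'$ have spectrum in $[0,\theta]$. Let $j\in V$, let $S\subseteq U\setminus\{j\}$, and let $W=\{1,\ldots,d\}\setminus S$. Then
\[
\Var_p(X_j\mid X_S)=\big((K_{WW})^{-1}\big)_{jj}=\kappa^{-3}\sum_{t\ge0}\big((\Lambda_{WW})^t\big)_{jj},
\]
and likewise for $p'$. The entries $\Lambda_{ab}$ and $\Lambda'_{ab}$ vanish when $a$ and $b$ are at distance more than 2 in $\G$. They coincide when $a$ and $b$ are within distance $R-1$ of $V$, since columns $a$ and $b$ of $B$ are then unchanged. A closed walk from $j$ with $t$ steps of length at most 2 stays within distance $t$ of $j$. The terms with $t<R$ are thus the same in both series, and the other terms lie in $[0,\theta^t]$. The two variances differ by at most $\kappa^3\theta^R$, so the two entropies differ by at most $\kappa^6\theta^R/2$. Choose $R$ to make this at most $\varepsilon$.
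\end{proof}

\subsection{The main inequality}\label{app:main}

For acyclic $\cH$, the following is a quantitative form of the fact that restricted faithfulness singles out the true class among the sparsest Markov DAGs \citep{raskutti}.

\begin{prop}\label{prop:main}
Assume (A1), (A3) and $0<\lambda<\gamma$. Put $\delta=(\gamma-\lambda)/3$ and $c_0=\min\{\lambda/2,\delta/\Delta\}$. If $(U,q)$ is an $(\varepsilon,M')$-localization of $V$ with $\varepsilon\le\delta/2$, then
\[
\cL(\cH)-\cL(\G)\ \ge\ c_0|F|-(M'+2\delta)\,\tau(\cH[U])-2\varepsilon|V|.
\]
\end{prop}
\begin{proof}
Apply Lemma~\ref{lem:local} to $p$ on all nodes and to $q$ on $U$. The two right-hand sides consist of $2|V|$ conditional entropies, each differing by at most $\varepsilon$ between $p$ and $q$. Thus
\begin{equation}\label{eq:step1}
\Phi_p(\cH)-\Phi_p(\G)\ge\Phi_q(\cH[U])-\Phi_q(\G[U])-2\varepsilon|V|.
\end{equation}
Let $T$ be a smallest set meeting all cycles of $\cH[U]$. Deleting the edges that enter $T$ gives a DAG $\cH_0$ on $U$, and
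\begin{equation}\label{eq:step2}
\Phi_q(\cH[U])\ge\Phi_q(\cH_0)-M'|T|.
\end{equation}
Fix a topological order of $\cH_0$. Let $P_j=\Pa(j;\cH_0)$, and let $N_j$ be the set of the other nodes that precede $j$. Since $\Phi_q(\G[U])$ is the joint entropy of $q$, the chain rule gives
\[
J:=\Phi_q(\cH_0)-\Phi_q(\G[U])=\sum_{j\in U}J_j,\qquad J_j=I_q(X_j;X_{N_j}\mid X_{P_j}).
\]
For $a,c\in V$ and $S\subseteq U\setminus\{a,c\}$, the quantities $I_q(X_a;X_c\mid X_S)$ and $I_p(X_a;X_c\mid X_S)$ differ by at most $2\varepsilon$. For such $a,c,S$, the law $q$ therefore satisfies (A3) with margin $\gamma-\delta=\lambda+2\delta$.

Let $x$ count the pairs adjacent only in $\G$, let $y$ count those adjacent only in $\cH$, and let $z$ count the middles of wrong triples. Then $|F|\le2x+2y+z$ and $|\cH|-|\G|=y-x$.

\emph{Missing edges.} By the chain rule, $J$ is a sum of terms $I_q(X_j;X_i\mid X_S)$, one for each pair $\{i,j\}$ that is not adjacent in $\cH_0$. The $x$ missing pairs are among these and lie in $V$. So $J\ge(\lambda+2\delta)x$.

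\emph{Wrong triples.} Choose one wrong triple for each of the $z$ middles. These triples lie in $V$, and at most $(\Delta+1)|T|$ of them meet $T$. Let $a-b-c$ be one of the others, with $a$ preceding $c$. It is oriented in $\cH_0$ as in $\cH$, and $a\in N_c$. If it is a collider in $\cH_0$, then $b\notin P_c$ and it is a non-collider in $\G$. If it is a non-collider in $\cH_0$, then it is a collider in $\G$, and $b\in P_c$, because $c\to b$ would force $b\to a$ and place $a$ after $c$. In both cases
\[
J_c\ge I_q(X_c;X_a\mid X_{P_c})\ge\lambda+2\delta.
\]
A node is an endpoint of at most $\Delta$ chosen triples. So $J\ge(\lambda+2\delta)w$, where $w=(z-(\Delta+1)|T|)/\Delta$.

A convex combination of the two bounds gives $J\ge(\lambda+\delta)x+\delta w$. With Eqs.~\eqref{eq:step1} and \eqref{eq:step2},
\[
\cL(\cH)-\cL(\G)\ge\delta x+\lambda y+\frac{\delta}{\Delta}z-(M'+2\delta)|T|-2\varepsilon|V|.
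\]
As $\Delta\ge2$, the first three terms sum to at least $c_0|F|$.
\end{proof}

\subsection{Breaking the cycles}

The following bound comes from the standard ball-growing argument \citep{awerbuch}.

\begin{lem}\label{lem:balls}
An $r$-locally acyclic graph on $N$ nodes has $\tau=0$ if $N\le r$, and $\tau\le\frac{2N}r\log\frac{2N}r$ otherwise.
\end{lem}
\begin{proof}
If $N\le r$, each connected component is a ball. Otherwise put $\beta=(2N/r)^{2/r}>1$. In any nonempty induced subgraph, let $D_0\subseteq D_1\subseteq\cdots$ be the balls around some node. There is $t\le r$ with $|D_{t+1}|\le\beta|D_t|$. If not, the balls would grow strictly, giving $|D_{\lfloor r/2\rfloor}|\ge r/2$ and then $|D_{r+1}|>\beta^{r/2}r/2=N$. Put $D_{t+1}\setminus D_t$ into a set $T$, remove $D_{t+1}$ from the graph, and repeat until no node is left. The retained balls $D_t$ are acyclic and no edge joins two of them, so $T$ meets all cycles. Moreover $|T|\le(1-1/\beta)N\le N\log\beta$.
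\end{proof}

A \emph{fractional packing} gives nonnegative weights to the cycles, with total weight at most 1 through each node. \citet{seymour} proves that, for an absolute constant $C_{\mathrm S}$ and any $s\ge16$, a directed graph whose fractional packings all have total weight at most $s$ satisfies $\tau\le C_{\mathrm S}\,s\log s\log\log s$. Consider a graph on $N\le d$ nodes without cycles of length at most $k$, where $k,d\ge16$. Its fractional packings weigh at most $N/k$. If it has a cycle, then $s=16N/k$ lies in $[16,d]$. In all cases,
\begin{equation}\label{eq:seymour}
\tau\le16\,C_{\mathrm S}\,\frac Nk\log d\,\log\log d.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $C\ge16$, so that $r,k\ge16$ and $\cH$ has no cycle of length at most 3. Apply Lemma~\ref{lem:localize} with $\varepsilon=c_0/(4(1+\Delta^2))\le\delta/2$. Then $|U|\le C_1|F|$ with $C_1=C_\varepsilon(1+\Delta^2)$, and Proposition~\ref{prop:main} gives
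\[
\cL(\cH)-\cL(\G)\ge\frac{c_0}2|F|-(M'+2\delta)\,\tau(\cH[U]).
\]
In case i), Lemma~\ref{lem:balls} gives $\tau(\cH[U])\le2C_1|F|/C$. In case ii), Eq.~\eqref{eq:seymour} gives $\tau(\cH[U])\le16C_{\mathrm S}C_1|F|/C$. For $C$ large enough, the stated inequality follows with $c=c_0/4$. Both families contain all DAGs, so Lemma~\ref{lem:nofault} identifies the minimizers.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{The model}

For each $g\ge3$ there is a cubic graph of girth at least $g$ on at most $2^{g+1}$ vertices \citep{erdos}. Its bipartite double cover, noted $\Gamma_g$, is cubic and bipartite, has girth at least $g$, and has at most $2^{g+3}$ edges.

Let $g=\lfloor\log_2(d/10)\rfloor-3$. In Eq.~\eqref{eq:core}, one copy of $\Gamma_g$ uses at most $d/6$ variables. Let $\Gamma$ be the disjoint union of as many copies as fit in $d/2$ variables. It uses at least $d/3$ of them, so it has $m\ge d/5$ edges. Group the remaining variables into $m'\ge d/5$ independent pairs $(E,\,E/3+E')$, with standard Gaussian $E,E'$ and an edge from the first variable to the second. A variable left over is an isolated standard Gaussian. These pairs serve only to rule out large values of $\lambda$.

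This defines $\G$ and $p$. Let $\cH^*$ be as in Section~\ref{sec:lower} on the core and equal to $\G$ elsewhere. Let $\G^-$ be $\G$ without the edges of the pairs. The law $p$ is perturbed in Section~\ref{app:compare} to ensure full faithfulness.

\subsection{Checking the assumptions}

Assumptions (A1) and (A4a) hold with $\Delta=3$ and $\ell=1$. Since $|B|^2=0$, one has $\|(\mathrm{Id}-|B|)^{-1}\|\le1+\sqrt6$, and the noise variances are $1$ or $10^{-4}$. So (A4b) holds with $\kappa=10^5$, also after a small perturbation of the parameters. By Eq.~\eqref{eq:Mkappa}, (A2) holds with $M=35$.

Put $\sigma=\eta^2/(3+\eta^2)$. All variances are at most 4, so $I(X_a;X_c\mid X_S)\ge\Cov(X_a,X_c\mid X_S)^2/32$. It is shown below that the conditional covariances relevant to (A3) are at least $\sigma^2/4$ in absolute value. Assumption (A3) then holds with margin $\sigma^4/512$. Within a pair the covariance is $1/3$ for every $S$, so only the core needs attention.

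Change the sign of $Y_v$ for all right vertices $v$. Given $S$, let $W$ be the set of vertices whose $Y$ variable is conditioned on, and $\mathcal E$ the set of edges whose $Z$ variable is not. After the conditioned $Z$ variables are subtracted, the vector $Y$ equals $\sum_{e\in\mathcal E}Z_eb_e$ plus independent noise of covariance $\eta^2\mathrm{Id}$, where $b_{uv}=\pm(\mathbf 1_u-\mathbf 1_v)$. The sign of each $b_e$ can be chosen freely by changing that of $Z_e$. The covariance $Q$ of $Y$ is $\eta^2\mathrm{Id}$ plus the Laplacian of $\mathcal E$:
\[
(Q\psi)(w)=(\deg_{\mathcal E}(w)+\eta^2)\,\psi(w)-\sum_{ww'\in\mathcal E}\psi(w').
\]

\emph{Maximum principle.} Suppose that $\psi(u)>0$, and that each $w\ne u$ satisfies $\psi(w)=0$ or $(Q\psi)(w)\le0$. Degrees are at most 3, so $\psi(w)\le(1-\sigma)\max\psi$ for all $w\ne u$. The maximum is therefore attained at $u$, and
\begin{equation}\label{eq:max}
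\psi(u)-\psi(w)\ge\sigma\psi(u)\qquad\text{for all }w\ne u.
\end{equation}

\emph{Adjacent variables $Z_e,Y_u$.} Here $e=uv\in\mathcal E$ and $u\notin W$. Take $b_e=\mathbf 1_u-\mathbf 1_v$. The residual of $Y_u$ after regression on $Y_W$ is $\psi^\top Y$, where $\psi(u)=1$, $\psi$ vanishes outside $W\cup\{u\}$, and $Q\psi$ vanishes on $W$. By Eq.~\eqref{eq:max}, the conditional covariance is $\psi(u)-\psi(v)\ge\sigma$.

\emph{Non-colliders $Y_u-Z_e-Y_v$.} Here $e=uv\in\mathcal E$ and $u,v\notin W$. The same $\psi$ is nonnegative, since a negative minimum would be attained at some $w\in W$ and would give $(Q\psi)(w)<0$. As $\psi(v)=0$, the conditional covariance of $Y_u$ and $Y_v$ is $(Q\psi)(v)\le-\psi(u)=-1$.

\emph{Colliders $Z_e-Y_u-Z_f$.} Here $e=uv$ and $f=uw$ belong to $\mathcal E$, and $u\in W$. Take $b_e=\mathbf 1_u-\mathbf 1_v$ and $b_f=\mathbf 1_u-\mathbf 1_w$. Let now $\psi^\top Y$ be the regression of $Z_e$ on $Y_W$, so that $\psi$ vanishes outside $W$ and $Q\psi=b_e$ on $W$. With $S'$ the conditioning set without $Y_u$, the adjacent case gives
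\[
\psi(u)=\frac{\Cov(Z_e,Y_u\mid X_{S'})}{\Var(Y_u\mid X_{S'})}\ge\frac\sigma4.
\]
The conditional covariance of $Z_e$ and $Z_f$ is $-\psi^\top b_f=\psi(w)-\psi(u)$, which is at most $-\sigma^2/4$ by Eq.~\eqref{eq:max}.

\subsection{Local acyclicity of the competitor}\label{app:girth}

A cycle of $\cH^*$ contains only $Z$ variables. Write it as $Z_{u_1v_1}\to Z_{u_2v_2}\to\cdots$, with the $u_i$ on the left side. By construction, $v_i$ is adjacent to $u_{i+1}$, with $u_{i+1}\ne u_i$ and $v_{i+1}\ne v_i$. So $u_1v_1u_2v_2\cdots$ is a closed non-backtracking walk in $\Gamma$. In particular, the cycle has length at least $g/2$.

Map $Y_v$ to $v$, and $Z_e$ to the left endpoint of $e$. Adjacent nodes of $\cH^*$ are mapped to vertices at distance at most 2. If the cycle lay in a ball of radius $r$ of $\cH^*$, the walk would lie in a ball of radius $2r+1$ of $\Gamma$. For large $d$ and $r\le\frac13\log d$, one has $g\ge4r+4$, because $1/\log2>4/3$. That ball then induces a tree, which carries no such walk. Hence $\cH^*$ is $r$-locally acyclic.

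\subsection{Comparing the losses}\label{app:compare}

By Eq.~\eqref{eq:predict}, each $Z_e$ has variance at most $3\eta^2$ given its parents in $\cH^*$. Therefore
\[
\Phi_p(\cH^*)-\Phi_p(\G)\le\frac m3\log\frac{3+\eta^2}{\eta^2}+\frac m2\log(3\eta^2)\le-0.61\,m.
\]
Also $|\cH^*|-|\G|=7m-2m=5m$. For $\lambda\le0.1$, it follows that $\cL(\cH^*)-\cL(\G)\le-0.11\,m$. For $\lambda\ge0.1$,
\[
\cL(\G^-)-\cL(\G)=m'\Big(\tfrac12\log\tfrac{10}9-\lambda\Big)\le-0.47\,\lambda m'.
\]
Since $m,m'\ge d/5$, for every $\lambda>0$
\begin{equation}\label{eq:gain}
\min\{\cL(\cH^*),\cL(\G^-)\}\le\cL(\G)-(1+\lambda)\,d/150.
\end{equation}

On the other hand, every orientation $\mathcal O$ of the skeleton of $\G$, acyclic or not, satisfies
\begin{equation}\label{eq:orient}
\cL(\mathcal O)\ge\cL(\G).
\end{equation}
Indeed, the number of edges and the contribution of the pairs do not change. Suppose that $s$ of the nodes $Y_v$ have lost a parent. The conditional variance of each rises from $\eta^2$ to at least 1, which adds at least $s\log100$ to the loss. At most $3s$ nodes $Z_e$ have gained a parent. Since $\Var(Z_{uv}\mid Y_u,Y_v)=(1+2/(2+\eta^2))^{-1}\ge\frac12$, they remove at most $\frac32s\log2$.

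The coefficients and noise variances for which a linear Gaussian model on $\G$ is unfaithful form a Lebesgue null set \citep[Theorem~3.2]{spirtes}. The finitely many conditional mutual informations are continuous in these parameters. There is therefore a faithful model $\tilde p$ on $\G$ that satisfies all the assumptions with $\kappa=10^5$, $M=35$ and $\gamma=\sigma^4/1024$, and whose loss $\tilde\cL$ is within $\frac12$ of $\cL$ for all candidates and all $\lambda$. This is the model of Theorem~\ref{thm:lower}. The families in that theorem contain $\cH^*$ and $\G^-$, so it follows from the next lemma.

\begin{lem}\label{lem:far}
Let $d$ be large and $\lambda>0$. Every candidate $\cH$ with $\tilde\cL(\cH)\le1+\min\{\tilde\cL(\cH^*),\tilde\cL(\G^-)\}$ satisfies conclusions i) and ii) of Theorem~\ref{thm:lower}, with $c=1/(200M)$.
\end{lem}
\begin{proof}
By Eq.~\eqref{eq:gain},
\[
\cL(\cH)\le\cL(\G)+2-(1+\lambda)\,d/150\le\cL(\G)-(1+\lambda)\,d/200.
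\]
One edge insertion or deletion changes $\cL$ by at most $M+\lambda\le M(1+\lambda)$. Together with Eq.~\eqref{eq:orient}, this proves i).

Deleting the edges that enter a smallest set meeting all cycles of $\cH$ gives a DAG of loss at most $\cL(\cH)+M\tau(\cH)$. If $\lambda<\gamma$, Proposition~\ref{prop:main} with the trivial localization shows that every DAG has loss at least $\cL(\G)$. This proves ii).
\end{proof}

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

\subsection{Upper bound}

A minimizer satisfies $\cL(\cH)\le\cL(\G)$. Proposition~\ref{prop:main} with the trivial localization gives $c_0|F(\cH)|\le(M+2\delta)\tau(\cH)$, and Lemma~\ref{lem:balls} bounds $\tau(\cH)$ as required.

\subsection{Lower bound}

\emph{The graphs.} Put $g=\lfloor\log_2(d/r)\rfloor-3$ and $L=1+\lceil4r/g\rceil$. For $c$ small enough, $g\ge24$ and $g\ge\log(2d/r)$. Also $g\le\log_2d\le2r$, so $L\le8r/g$. Let $\Gamma$ be a disjoint union of copies of $\Gamma_g$, with $m$ edges in total. Create a node $y_v$ for each vertex $v$, and nodes $(uv,1),\ldots,(uv,L)$ for each of the $2m$ ordered pairs $uv$ of adjacent vertices. This makes at most $3L$ nodes per edge, so one copy needs at most $24d/g\le d$ nodes. Take as many copies as fit, and leave the other nodes isolated. At least $d/2$ nodes are used, so
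\begin{equation}\label{eq:m}
m\ge\frac d{6L}\ge\frac d{48\,r}\log\frac{2d}r.
\end{equation}
Both $\G$ and the competitor $\cH^\circ$ contain all edges $(uv,i)\to(uv,i+1)$. In addition:
\begin{itemize}
\item $\G$ contains $(uv,L)\to y_v$ for every ordered pair, and $(uv,L)\to(vu,1)$ when $u$ is on the left side;
\item $\cH^\circ$ gives each $(uv,1)$ three parents, namely $y_u$ and the two nodes $(wu,L)$ with $w\ne v$.
\end{itemize}
Then $\G$ is a DAG of degree at most 3, $|\cH^\circ|-|\G|=3m$, and the parent sets differ at no more than $3m$ nodes.

Subdivide each edge of $\Gamma$ into $L-1$ edges. The resulting graph has girth at least $4r>2r+1$, so its balls of radius $r$ induce trees. Map $y_v$ to $v$, and $(uv,i)$ to the $i$-th vertex of the subdivided edge from $u$ to $v$. Adjacent nodes of $\cH^\circ$ go to equal or adjacent vertices, and a cycle of $\cH^\circ$ traces a closed non-backtracking walk. So $\cH^\circ$ is $r$-locally acyclic.

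\emph{The law.} Each variable is a tuple of coordinates drawn from independent components. Each component factorizes along $\G$, hence so does their product. Conditional entropies and mutual informations add over components.

In the \emph{signal} component, each edge $e$ of $\Gamma$ receives an independent uniform element $Z_e$ of $\mathbb Z/N\mathbb Z$, where $N=\lceil \exp(102)\rceil$. All $2L$ nodes attached to $e$ carry $Z_e$, and $y_v$ carries $\sum_{e\ni v}Z_e$. This component contributes $m\log N$ to $\Phi_p(\G)$. In $\cH^\circ$ the signal at every node $(uv,i)$ is a function of the signals at its parents, so the contribution to $\Phi_p(\cH^\circ)$ is $\frac{2m}3\log N$.

The other components are binary, and use the fact that every DAG has a faithful binary law \citep{meek}. One component is faithful to the whole of $\G$, which makes $p$ faithful. In addition, each edge and each unshielded triple of $\G$ has its own component, carried by its two or three nodes and faithful to the subgraph they induce. These small laws are taken from a fixed finite list. So (A3) holds with an absolute constant $\gamma\in(0,1)$. A node carries at most $1+3+9=13$ bits, of entropy less than 10. So (A2) holds with $M=\log N+10$.

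\emph{The losses.} For $\lambda<\gamma$,
\[
\cL(\cH^\circ)-\cL(\G)\le-\frac m3\log N+30m+3m\le-m.
\]
Conversely, let $\cH$ be $r$-locally acyclic, with $F$ and $V$ as in Appendix~\ref{app:upper}. Lemma~\ref{lem:local} and (A2) give $\Phi_p(\cH)-\Phi_p(\G)\ge-M|V|\ge-10M|F|$. Moreover $|\cH|-|\G|\ge-3|F|$. A minimizer thus has $|F|\ge m/(10M+3)$, and Eq.~\eqref{eq:m} completes the proof.\qed

\section{Proof of Corollary~\ref{cor:penalty}}\label{app:penalty}

i) Let $k=\lceil C\log d\,\log\log d\rceil$, with $C$ as in Theorem~\ref{thm:upper}. A candidate with a cycle of length at most $k$ has $\Psi\ge1/k!$ and $\cL\ge0$. The true graph has $\Psi(\G)=0$ and $\cL(\G)\le(M+\lambda\Delta)d$. If $\mu>k!\,(M+\lambda\Delta)d$, no minimizer has such a cycle, and Theorem~\ref{thm:upper} ii) applies, since $\Psi$ is nonnegative and vanishes on DAGs. The logarithm of this threshold is $O(\log d\,(\log\log d)^2)$.

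\medskip\noindent
ii) By Section~\ref{app:girth}, closed walks of $\cH^*$ use only $Z$ variables and have length at least $t_0=\lceil g/2\rceil$. For large $d$, $t_0\ge0.7\log d$. Each $Z$ variable has four $Z$ parents, so
\[
\Psi(\cH^*)\le d\sum_{t\ge t_0}\frac{4^t}{t!}\le d\,e^4\,\frac{4^{t_0}}{t_0!}\le d^{-(\log\log d)/2}
\]
for large $d$. Thus $\mu\Psi(\cH^*)\le1$, while $\Psi(\G^-)=0$. Every minimizer of $\tilde\cL+\mu\Psi$ therefore satisfies the hypothesis of Lemma~\ref{lem:far}.\qed

\end{document}
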